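# Greed Is One-Dimensional: Topological Limits on Exact Sparse Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Orthogonal matching pursuit (OMP) recovers every finite combination of Tropp's decaying atoms, however many terms it has. This article determines the possible shapes of dictionaries with this property. A separable metric space is homeomorphic to such a dictionary if and only if its topological dimension is at most one. Thus no window gives a continuous time–frequency or time–scale dictionary the property, whereas a suitable dictionary indexed by the Menger sponge has it.**

**The article also quantifies the obstruction. Suppose that correlations with test signals distinguish opposite faces of a cube of parameters with margin γ. With three or more parameters, OMP can be guaranteed to recover only O(γ⁻²) terms, and this order is attained. With two parameters, the limit is polynomial in 1/γ.**

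***Index Terms*—Continuous dictionaries, dimension theory, Exact Recovery Condition, orthogonal matching pursuit (OMP), potential theory.**

## I. Introduction

Most guarantees for greedy pursuit limit the number of terms in the signal. One example in Tropp's paper [1] is an exception. Its atoms are shifts of a decaying exponential, with inner products $\beta^{|j-k|}$. For $\beta=1/5$, a cumulative coherence estimate shows that OMP recovers *every* finite combination of them.

The phenomenon survives when the shifts fill a continuum. Elvira, Gribonval, Soussen, and Herzet [2] proved it for atoms on the real line with inner products $e^{-|x-y|}$, among others. Many dictionaries, however, have several parameters: time and frequency, time and scale, or position in an image. This suggests a question.

> Which spaces can index a dictionary on which OMP recovers every finite combination of atoms without selecting a wrong atom?

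The examples on the line are nondifferentiable curves in the signal space, so an answer must allow rough dictionaries. We assume no smoothness, symmetry, or positivity.

### A. Major Results

Write ERC($m$) for the statement that the Exact Recovery Condition of [1] holds on every set of at most $m$ atoms. It means that OMP recovers each combination of $k\le m$ atoms in $k$ steps. Write ERC($\infty$) when this holds for all $m$.

*Theorem A:* A separable metric space is homeomorphic to a dictionary satisfying ERC($\infty$) if and only if its topological dimension is at most one.

This combines Theorems 3.2 and 3.4. It follows that every continuous dictionary indexed by a square fails at some finite $m$. Our second result says how soon.

A dictionary indexed by $[0,1]^D$ has *margin* $\gamma>0$ if there are signals $s_1,\dots,s_D$ of norm at most one such that

$$\min_{\omega_a=1}|\langle s_a,\varphi_\omega\rangle|-\max_{\omega_a=0}|\langle s_a,\varphi_\omega\rangle|\ \ge\ 2\gamma,\qquad a=1,\dots,D. \tag{1}$$

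*Theorem B:* Suppose that a continuous dictionary on $[0,1]^D$ has margin $\gamma$ and satisfies ERC($m$). For an absolute constant $C$,

$$m\le\gamma^{-C}\quad\text{if }D=2,\qquad\qquad m\le C\gamma^{-2}\quad\text{if }D\ge3.$$

These are Theorems 4.1 and 4.2. For $D=1$, the exponential kernel shows that no such bound exists. The last result, Theorem 4.3, shows that the exponent for $D\ge3$ is sharp.

*Theorem C:* For each finite $m$, every separable metric space is homeomorphic to a dictionary satisfying ERC($m$). On $[0,1]^D$, the dictionary can be chosen with margin $c_D/\sqrt m$, where $c_D>0$ depends only on $D$.

## II. Background

### A. Important Definitions

A *dictionary* is a family $\{\varphi_\omega:\omega\in\Omega\}$ of unit vectors in a separable real or complex Hilbert space. OMP ignores phases, so we give a dictionary the topology of the distance $(1-|\langle\varphi,\psi\rangle|^2)^{1/2}$. We call it *continuous* if $\omega\mapsto\varphi_\omega$ is continuous in norm. For finite $T\subset\Omega$, the operator $\Phi_T$ has the corresponding atoms as columns.

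For a tuple of signals $s=(s_1,\dots,s_D)$, put $\|s\|^2=\sum_a\|s_a\|^2$. Its *correlation* $f$ and its *profile* $F$ are the maps with coordinates

$$f_a(\omega)=\langle s_a,\varphi_\omega\rangle,\qquad F_a(\omega)=|f_a(\omega)|.$$

We write $|\cdot|$ for Euclidean length and set $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=1$. The letter $C$ denotes absolute constants that may change from line to line.

### B. The Exact Recovery Condition

OMP repeatedly selects an atom with the largest absolute inner product against the residual, then projects the signal onto the span of the selected atoms. The dictionary satisfies ERC($m$) if, whenever $|\Lambda|\le m$, the atoms indexed by $\Lambda$ are independent and

$$\|\Phi_\Lambda^+\varphi_\omega\|_1<1\qquad\text{for every }\omega\notin\Lambda.$$

The left side is the maximum of $|\langle s,\varphi_\omega\rangle|/\|\Phi_\Lambda^*s\|_\infty$ over nonzero $s$ in the range of $\Phi_\Lambda$. As in [1, Theorems 3.1 and 3.10], ERC($m$) therefore holds exactly when OMP identifies the atoms of every combination of $k\le m$ atoms in $k$ steps, however ties are broken. When the condition fails, the first step already fails for some signal. Our negative results thus apply to every pursuit that begins with a most correlated atom.

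### C. Dictionary Analysis

*Lemma 2.1:* ERC($m$) holds if and only if, for every $T$ with $|T|\le m+1$, the matrix $Q=(\Phi_T^*\Phi_T)^{-1}$ exists and

$$\kappa_i:=Q_{ii}-\sum_{j\ne i}|Q_{ij}|>0\qquad(i\in T).$$

*Proof:* Under ERC($m$), a dependence among $m+1$ atoms would involve all of them. Solving for the atom with the smallest coefficient would contradict the condition. So $Q$ exists.

Whenever $Q$ exists, the *dual vector* $\sum_jQ_{ji}\varphi_j$ is orthogonal to all atoms of $T$ except $\varphi_i$. Hence $\Phi_{T\setminus\{i\}}^+\varphi_i$ has entries $-Q_{ji}/Q_{ii}$, which proves the equivalence. □

For the rest of this subsection, assume ERC($m$) and $|T|\le m+1$. For a function $v$ on $T$, define

$$\mathcal E_T(v)=v^*Qv,\qquad \mathcal L_T(v)=\sum_{i<j}|Q_{ij}|\,|v_i-v_j|^2.$$

For vector-valued functions, sum or integrate over the coordinates. The *energy* $\mathcal E_T(v)$ is the least squared norm of a signal whose correlation equals $v$ on $T$. It increases with $T$, and it is at least $\max_T|v|^2$.

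*Lemma 2.2:*

1) The profile of a tuple $s$ satisfies $\mathcal L_T(F)\le\|s\|^2$.

2) Let $f_0$ be the correlation of one signal $s_0$. If $u$ takes values in a real Hilbert space and $|u|\le B|f_0|$ on $T$, then

$$\mathcal E_T(u\operatorname{sgn}f_0)\le\mathcal L_T(u)+B^2\|s_0\|^2.$$

*Proof:* Write $Q_{ij}=-|Q_{ij}|\theta_{ij}$ with $|\theta_{ij}|=1$. Then

$$\mathcal E_T(v)=\sum_{i<j}|Q_{ij}|\,|v_i-\theta_{ij}v_j|^2+\sum_i\kappa_i|v_i|^2. \tag{2}$$

The reverse triangle inequality gives the first claim. For the second, put $\sigma=\operatorname{sgn}f_0$ and use

$$|u_i\sigma_i-\theta_{ij}u_j\sigma_j|^2=|u_i-u_j|^2+(u_i\cdot u_j)\,|\sigma_i-\theta_{ij}\sigma_j|^2.$$

The same identity with $|f_0|$ in place of $u$ bounds the last term by $B^2|f_0(i)-\theta_{ij}f_0(j)|^2$. Substitute into (2), and use $\mathcal E_T(f_0)\le\|s_0\|^2$. □

The next lemma passes from finite sets to the whole dictionary.

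*Lemma 2.3:* Let the dictionary and $v:X\to\mathbb C^3$ be continuous on a compact set $X$, and let $1\le n\le m+1$. There are a set $T\subset X$ with $|T|\le n$ and a triple $s$ with correlation $f$ such that

$$\|s\|^2\le\mathcal E_T(v),\qquad \max_X|f-v|^2\le\mathcal E_T(v)/n.$$

*Proof:* Start with $T_0=\emptyset$. Let $s^j$ be the triple of least norm that interpolates $v$ on $T_j$, and let $e_j$ be its maximum error on $X$. If $e_j=0$, we are done. Otherwise, add a point of maximum error to form $T_{j+1}$. Since $s^j$ is an orthogonal projection of $s^{j+1}$,

$$\|s^{j+1}\|^2-\|s^j\|^2=\|s^{j+1}-s^j\|^2\ge e_j^2.$$

Take $T=T_n$ and the triple $s^j$, $j<n$, with the smallest error. □

### D. Dimension

A separable metric space has *dimension at most one* if it has a base of open sets whose boundaries each have a base of relatively clopen sets. The square has dimension two. We use two further classical facts [3], [4].

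*Theorem 2.4 (Menger, Hurewicz):* Every separable metric space of dimension at most one embeds in the Menger sponge, which is compact, connected, and one-dimensional.

*Theorem 2.5 (Freudenthal):* Every compact metric space of dimension at most one is homeomorphic to an inverse limit

$$\{(x_n):x_n\in\Gamma_n,\ p_n(x_n)=x_{n-1}\},$$

where the $\Gamma_n$ are finite graphs, viewed as polyhedra, and the maps $p_n:\Gamma_n\to\Gamma_{n-1}$ are piecewise linear.

### E. Related Work

*1) Continuous Dictionaries:* The closest work is [2]. It proves ERC($\infty$) on the line for a class of kernels built from completely monotone functions. For related kernels with $D$ parameters, it obtains recovery in at most $m^D$ steps under an admissibility hypothesis, and in $m$ steps under further conditions on the support. We know of no earlier obstruction that applies to all multiparameter dictionaries.

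*2) Potential Theory:* The link between maximum principles and forms like (2) goes back to Beurling and Deny [5]. Strictly ultrametric matrices have diagonally dominant inverses [6], which motivates Theorem C. Kigami's resistance forms [7] give related kernels on fractals. Under doubling and other regularity hypotheses, Sasaya [8] bounds their conformal dimension below two. That result is a precursor of Theorem 3.2, which needs no such hypotheses and allows arbitrary phases.

Resistance forms do not directly supply our examples, because normalizing the atoms can destroy diagonal dominance. Equal norms impose a condition akin to the positive resistance curvature of [9]. We borrow the idea of placing a space at the boundary of a layered network, as in [10], and tune the layers to obtain unit norms.

*3) Other Tools:* Lemma 2.3 is a version of the standard greedy convergence argument [11]. The logarithmic cutoff below is the classical proof that points in the plane have zero capacity. Möbius maps as test functions are familiar from spectral geometry [12].

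## III. Recovering Every Finite Combination

### A. The Area of a Profile

*Theorem 3.1:* Assume ERC($m$) with $m\ge2$. For any two unit signals, the closure of the range of their profile has area at most $C/\log m$.

*Proof:* The range lies in $[0,1]^2$, so we may assume that $m$ is large. Put $\varepsilon=m^{-1/2}$, $\rho=\sqrt\varepsilon$, and $L=\log(\rho/\varepsilon)=\frac14\log m$. On the plane, define

$$g(x)=\min\{1,\ L^{-1}\log_+(\rho/|x|)\}.$$

Then $\|\nabla g\|_2^2=2\pi/L$ and $\|g\|_2^2\le\int g\le\pi\rho^2/(2L)$.

Let $T$ contain at most $m+1$ indices whose profiles are at least $2\varepsilon$ apart. For $i\in T$, regard $u_i(z)=g(F(i)-z)$ as an element of $L^2$ of the half-plane $z_1\ge2\rho$. We have

$$\|u_i-u_j\|_2\le\|\nabla g\|_2\,|F(i)-F(j)|.$$

Moreover, $u_i=0$ unless $|f_1(i)|\ge\rho$. Lemma 2.2 with $B=\|g\|_2/\rho$ gives

$$\int_{z_1\ge2\rho}\mathcal E_T\big(u(z)\operatorname{sgn}f_1\big)\,dz\le\frac{4\pi}{L}+\frac{\pi}{2L}.$$

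The integrand is at least one on the disjoint discs of radius $\varepsilon$ about the points $F(i)$. The part of their union outside the half-plane has area at most $9\rho$. Therefore $|T|\varepsilon^2\le C/\log m$.

For large $m$, this excludes $|T|=m+1$. A maximal separated set thus obeys the same bound, and the closed discs of radius $2\varepsilon$ about its profiles cover the range. □

### B. The Dimension Bound

*Theorem 3.2:* A dictionary satisfying ERC($\infty$) has dimension at most one.

*Proof:* Choose a dense sequence of atoms $\psi_k$ in which each term occurs infinitely often. Draw independent uniform numbers $t_k\in(0,1)$, and define the balls

$$U_k=\{\varphi:|\langle\psi_k,\varphi\rangle|>t_k\}.$$

Almost surely they form a base, even after any one of them is deleted.

If $\partial U_k$ meets $\partial U_l$ for $k\ne l$, then $(t_k,t_l)$ lies in the range of the profile of $(\psi_k,\psi_l)$. By Theorem 3.1, this event has probability zero. We may therefore fix the $t_k$ so that the boundaries are pairwise disjoint. The sets $U_l\cap\partial U_k$, $l\ne k$, then form a clopen base of $\partial U_k$. □

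*Corollary 3.3:* No continuous dictionary whose parameter space contains a square satisfies ERC($\infty$). This includes the time–frequency shifts, and the normalized translates and dilates, of any unit vector in $L^2(\mathbb R)$.

*Proof:* Under ERC(1), distinct indices give nonparallel atoms. By compactness, the square would embed in the dictionary. □

### C. A Dictionary on the Menger Sponge

*Theorem 3.4:* There is a continuous real dictionary on the Menger sponge $\mathcal M$ that satisfies ERC($\infty$).

By compactness, this dictionary is homeomorphic to $\mathcal M$. The condition passes to subdictionaries, so Theorem 2.4 completes the proof of Theorem A.

*Proof:* Represent $\mathcal M$ as in Theorem 2.5. Passing to components and discarding initial terms, we may assume that each $\Gamma_n$, $n\ge1$, is connected and has an edge. Let $\Gamma_0$ be a point. Give all edges length one, and let $\Delta_n\ge2$ bound the degrees in $\Gamma_n$. By repeating graphs, with identity maps between the copies, arrange that $\sum_n1/\Delta_n=\infty$.

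*1) The Layers:* A signal will be a sequence $u=(u_0,u_1,\dots)$ with $u_0\in\mathbb R$ and $u_n\in H^1(\Gamma_n)$, the space of continuous real functions with square-integrable weak derivative on each edge. Composition with $p_n$ is bounded in $H^1$ because $p_n$ is piecewise linear. Put

$$w_n=u_n-u_{n-1}\circ p_n.$$

We define quadratic forms $\mathcal N_n$ in $(u_0,\dots,u_n)$, together with the functions

$$V_n(y)=\sup_u\frac{u_n(y)^2}{\mathcal N_n(u)},\qquad \eta_n=1-V_n\qquad\text{on }\Gamma_n.$$

Start with $\mathcal N_0(u)=2u_0^2$, so that $\eta_0=\frac12$. Suppose that $\eta_{n-1}$ is positive and continuous, and abbreviate $\eta=\eta_{n-1}\circ p_n$. For a large number $\lambda_n$, set

$$\mathcal N_n(u)=\mathcal N_{n-1}(u)+\int_{\Gamma_n}\frac4\eta\Big(\lambda_n^{-1}|u_n'|^2+\lambda_nw_n^2\Big). \tag{3}$$

Each $\mathcal N_n$ is equivalent to the sum of the squared $H^1$ norms of the layers, so $V_n$ is continuous. For comparison, define

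$$\mathcal W_n(w)=\int_{\Gamma_n}\frac4\eta\Big(\lambda_n^{-1}|w'|^2+\lambda_nw^2\Big),\qquad W_n(y)=\sup_w\frac{w(y)^2}{\mathcal W_n(w)}.$$

*2) Choosing $\lambda_n$:* The difference $u_n'-w_n'=(u_{n-1}\circ p_n)'$ has squared $L^2$ norm at most a fixed multiple of $\mathcal N_{n-1}(u)$. By the triangle inequality,

$$\frac{\mathcal N_n(u)}{\mathcal N_{n-1}(u)+\mathcal W_n(w_n)}\longrightarrow1\qquad\text{as }\lambda_n\to\infty, \tag{4}$$

uniformly in $u$. Since $w_n$ varies independently of the earlier layers, $V_n=(1+o(1))(V_{n-1}\circ p_n+W_n)$.

For large $\lambda_n$, we also have

$$\frac{\eta}{9\Delta_n}\le W_n\le\frac\eta2.$$

For the upper bound, note that $w(0)=\int_0^1(w-(1-t)w')\,dt$ implies $w(0)^2\le\frac43\int_0^1(w^2+|w'|^2)$. Rescale this to a segment of length $1/\lambda_n$ starting at $y$, on which $\eta$ is nearly constant. For the lower bound, use $w=(1-\lambda_n\operatorname{dist}(\cdot,y))_+$, whose support has length at most $\Delta_n/\lambda_n$.

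Thus $\eta_n=\eta-W_n+o(1)$ uniformly. Fix $\lambda_n$ so large that the logarithm of the ratio in (4) is at most $2^{-n}$ in absolute value and

$$0<\eta_n\le\eta-\tfrac12W_n\le\Big(1-\frac1{18\Delta_n}\Big)\eta.$$

For $x=(x_n)\in\mathcal M$, it follows that

$$\sum_{j>n}W_j(x_j)\le2\eta_n(x_n)\longrightarrow0\qquad\text{uniformly in }x. \tag{5}$$

*3) The Atoms:* Let $\mathcal H$ consist of the sequences with $\|u\|^2:=\lim_n\mathcal N_n(u)<\infty$. For every $n$, this squared norm is within a factor $\exp(2^{-n})$ of

$$\mathcal N_n(u)+\sum_{j>n}\mathcal W_j(w_j).$$

In particular, $\mathcal H$ is a separable Hilbert space. Define $\varphi_x\in\mathcal H$ by

$$\langle u,\varphi_x\rangle=\lim_ju_j(x_j)=u_n(x_n)+\sum_{j>n}w_j(x_j).$$

By (5), these functionals converge in norm, uniformly in $x$. Hence $\varphi_x$ depends continuously on $x$. Its squared norm is within a factor $\exp(2^{-n})$ of $V_n(x_n)+\sum_{j>n}W_j(x_j)$, so $\|\varphi_x\|=1$.

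The points of a finite set $T\subset\mathcal M$ have distinct images in some $\Gamma_n$. We can prescribe $u_n$ freely at those images and take $w_j=0$ for $j>n$. The atoms of $T$ are therefore independent. Let $Q$ be their inverse Gram matrix.

*4) Diagonal Dominance:* The dual vector $h$ of an index $i\in T$ is the unique signal of least norm with correlation one at $i$ and zero on the rest of $T$. Taking absolute values in every layer preserves these correlations and does not increase (3). So all layers of $h$ are nonnegative, and $h$ has nonnegative inner product with every atom.

For $j\ne i$, the coefficient $-Q_{ji}/Q_{ii}$ is the inner product of $\varphi_i$ with the dual vector of $j$ in $T\setminus\{i\}$. Hence $Q_{ji}\le0$. If $\mathbf 1$ denotes the signal equal to one in every layer, then

$$\kappa_i=\sum_jQ_{ji}=\langle h,\mathbf 1\rangle=2h_0.$$

It remains to exclude $h_0=0$. Suppose that $h_0,\dots,h_n$ vanish. The signal equal to one in layers $0,\dots,n$ and zero afterward is orthogonal to all atoms, and hence to $h$. By (3), this says that the integral of $h_{n+1}$ against a positive weight is zero. Thus $h_{n+1}=0$. Induction would give $h=0$, a contradiction. So $\kappa_i>0$, and Lemma 2.1 applies. □

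## IV. Recovering $m$-Term Combinations

### A. Margin Estimates

*Theorem 4.1:* If a continuous dictionary on $[0,1]^D$, $D\ge3$, has margin $\gamma$ and satisfies ERC($m$), then $m\le C\gamma^{-2}$.

*Theorem 4.2:* Under the same hypotheses with $D=2$, we have $m\le\gamma^{-C}$.

*Theorem 4.3:* Let $\varepsilon=1/(101(m+1))$. There is a dictionary indexed by real $\ell_2$ with inner products

$$\langle\varphi_x,\varphi_y\rangle=\frac12+\frac\varepsilon2\sum_{j\ge0}\frac{(1-\varepsilon)^j}{1+4^j|x-y|^2}. \tag{6}$$

It is homeomorphic to $\ell_2$, satisfies ERC($m$), and has margin $c_D/\sqrt m$ on a unit $D$-cube.

Every separable metric space embeds in $\ell_2$, so Theorem C follows.

As an example, consider shifts in $\mathbb R^3$ of an atom with power spectrum proportional to $(1+|\xi|^2)^{-(3+\alpha)/2}$, where $0<\alpha\le1$. The case $\alpha=1$ gives the kernel $e^{-|x-y|}$. The normalizing constant has order $\alpha$, so each fixed smooth, compactly supported function is the correlation of a signal of squared norm $O(1/\alpha)$. The margin is therefore at least of order $\sqrt\alpha$, and OMP errs on some signal with $O(1/\alpha)$ terms.

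### B. Proof for Three Parameters

The idea is to magnify a small part of a profile. In three dimensions, some part can be magnified with a saving in energy.

*Proof of Theorem 4.1:* Restricting to a face, assume $D=3$. Call $z$ a *$t$-stable value* of a continuous map $F:[0,1]^3\to\mathbb R^3$ if every continuous map within uniform distance $t$ of $F$ attains $z$.

Let $R$ be the infimum of $\|s\|^2$ over triples whose profile has a 1-stable value. The Poincaré–Miranda theorem, applied to the signals in (1) divided by $\gamma$, gives $R\le3\gamma^{-2}$. If $z$ is 1-stable, constant perturbations show that the range contains the unit ball about $z$. Profiles are nonnegative, so $z_1\ge1$ and $R\ge1$.

Choose such a triple with $\|s\|^2\le2R$ and stable value $z$. Fix a Lipschitz map $g:\mathbb R^3\to[0,\infty)^3$ that vanishes for $|x|\ge2$ and equals $(2,2,2)+2x$ for $|x|\le1$. For small $\varepsilon$, choose $N\ge\varepsilon^{-3}/C$ disjoint balls of radius $2\varepsilon$ inside the ball of radius $\frac12$ about $z$. Denote their centers by $z^q$, and put

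$$u_q=g\big((F-z^q)/\varepsilon\big).$$

The value $(2,2,2)$ is 2-stable for each $u_q$. Indeed, if $H$ is continuous and $|H-u_q|\le2$, then

$$F+\tfrac\varepsilon2(H-u_q)+z-z^q$$

is within distance one of $F$, so it equals $z$ somewhere. At that point $|F-z^q|\le\varepsilon$, and the formula for $g$ gives $H=(2,2,2)$.

Because the balls are disjoint, $(u_1,\dots,u_N)$ is a $C/\varepsilon$-Lipschitz function of $F$. It is bounded by $C$ and vanishes unless $|f_1|\ge\frac12$. Lemma 2.2 shows that

$$\sum_{q=1}^N\mathcal E_T(u_q\operatorname{sgn}f_1)\le C\varepsilon^{-2}R\qquad\text{whenever }|T|\le m+1.$$

Fix $\varepsilon$ as an absolute constant so small that the right side is at most $NR/2$.

Suppose that $N\lceil R\rceil\le m+1$. Apply Lemma 2.3 with $n=\lceil R\rceil$ to each continuous map $u_q\operatorname{sgn}f_1$, and let $T$ be the union of the resulting sets. For some $q$, the energy on $T$ is at most $R/2$. The corresponding triple has squared norm at most $R/2$, and its profile is within distance one of $u_q$. That profile has a 1-stable value, contrary to the definition of $R$. Hence $m<N\lceil R\rceil\le C\gamma^{-2}$. □

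### C. Proof for Two Parameters

In two dimensions, magnification saves no energy. Conformal maps keep the loss small, however, and shrinking the region produces a gain that outweighs it.

*Proof of Theorem 4.2:* Let $R$ exceed a sufficiently large absolute constant, and suppose that $m\ge R^{11}$. Put $r=R^{-1/2}$ and $\mathbf 1=(1,1,1)$. Let $S^2$ be the unit sphere in $\mathbb R^3$.

A *chart* consists of a compact set $X\subset[0,1]^2$, a signal $s_0$ with correlation $f_0$, a triple $s$ with correlation $f$, a continuous map $u:X\to S^2$, and a point $p\in S^2$, such that:

- (i) $|f_0|\ge1$ on $X$;
- (ii) $|f-(\mathbf 1+u)\operatorname{sgn}f_0|\le1/R$ on $X$;
- (iii) $|u-p|\le r$ on the planar boundary $\partial X$, and $u$ has nonzero Brouwer degree at $-p$.

Set $b=\|s_0\|^2$ and $A=\|s\|^2+b$. Since $X$ is nonempty, $A\ge b\ge1$. The *cost* of the chart is $Ab^\nu$, where $\nu$ is an absolute constant chosen below.

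We show that a chart of cost at most $R$ yields another whose cost is smaller by a factor $e^{-1/R}$. Costs are at least one, so it will follow that no such chart exists. Fix one, and note that $A\le R$.

*1) Magnification:* Let $F$ be the profile of $s$, and put $\tilde u=(F-\mathbf 1)/|F-\mathbf 1|$. The coordinates of $\mathbf 1+u$ are nonnegative, so (ii) gives $|F-\mathbf 1-u|\le1/R$. Consequently $|\tilde u-u|\le2/R\le r$. By Lemma 2.2,

$$\mathcal L_T(\tilde u)\le(1-1/R)^{-2}\|s\|^2\qquad(T\subset X,\ |T|\le m+1). \tag{7}$$

For $z\in S^2$, let $M_z$ be the Möbius map that dilates stereographic coordinates centered at $z$ by $\ell=(4-r^2)/r^2\le4R$. It fixes $z$ and carries the circle $|x-z|=r$ to the circle $|x+z|=r$. It satisfies

$$|M_zx-M_zy|^2=J_z(x)J_z(y)|x-y|^2,\qquad J_z(x)=\frac{4\ell}{4+(\ell^2-1)|x-z|^2}.$$

The function $J_z^2$ is the Jacobian of $M_z$. By symmetry in $x$ and $z$, its average over $z\in S^2$ is one for each $x$. Also, $\log J_z(x)$ is $\ell/2$-Lipschitz in $z$.

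Choose a uniform point on the sphere and round it to an $R^{-2}$-net with at most $CR^4$ points. Condition the result $z$ on $|z-p|\ge4r$, an event of probability at least $1-C/R$. Then

$$\mathbb E\,J_z(x)^2\le1+C/R\quad\text{for all }x,\qquad |\mathbb Ez|\le C/R. \tag{8}$$

Define $u_z=M_z\circ\tilde u$ and $X_z=\{\omega\in X:|\tilde u(\omega)-z|\le r\}$. The geodesic homotopy from $u$ to $\tilde u$ keeps the image of $\partial X$ within $2r$ of $p$. Hence $\tilde u$ has nonzero degree at $z$, and $X_z$ misses $\partial X$. In particular, $|\tilde u-z|=r$ on $\partial X_z$. By excision, (iii) holds for $X_z$, $u_z$, and the point $-z$.

*2) The New Signal:* Put $\tau=b/(100A)$ and $z\cdot s=\sum_az_as_a$. Define

$$s_0^z=\frac{s_0+\tau\,z\cdot s}{1+\tau(z\cdot\mathbf 1+\frac12)},\qquad b_z=\|s_0^z\|^2,$$

and let $f_0^z$ be its correlation. Condition (ii) gives

$$|f_0+\tau\,z\cdot f|\ge1+\tau(z\cdot\mathbf 1+z\cdot u-1/R).$$

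Thus $|f_0^z|\ge\frac12$ on $X$. On $X_z$, where $z\cdot u\ge1-2r$, we have $|f_0^z|\ge1$, which is (i).

Direct estimation gives $b_z\le2b$ and

$$\log\frac{b_z}b\le\frac{2\tau\operatorname{Re}\langle z\cdot s,s_0\rangle+\tau^2A}{b}-2\tau\big(z\cdot\mathbf 1+\tfrac12\big)+10\tau^2.$$

By (8) and $A/b\le R$, the terms linear in $z$ have expectation at most $C\tau R^{-1/2}$. Therefore

$$\mathbb E\log(b_z/b)\le-\frac\tau2=-\frac b{200A}. \tag{9}$$

*3) The New Triple:* For each possible $z$, apply Lemma 2.3 on $X$ to $v_z=(\mathbf 1+u_z)\operatorname{sgn}f_0^z$, with $n=\lceil R^6\rceil$. Call the resulting triple $s^z$. The union $T$ of the resulting sets has at most $CR^{10}\le m$ points. Since $|\mathbf 1+u_z|\le6|f_0^z|$, Lemma 2.2 gives

$$\|s^z\|^2\le\mathcal E_T(v_z)\le\mathcal L_T(u_z)+72b. \tag{10}$$

By (7) and $J_z\le4R$, the right side is at most $R^4$. The approximation error is therefore at most $1/R$, which is (ii). Every possible $z$ now determines a chart.

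Let $A_z=\|s^z\|^2+b_z$. By (8) and Cauchy–Schwarz, $\mathbb E\,\mathcal L_T(u_z)\le(1+C/R)\mathcal L_T(\tilde u)$. Combine this with (7), (10), and $A/R\le1\le b$ to obtain

$$\mathbb EA_z\le A+C_1b$$

for an absolute constant $C_1$. Set $\nu=200(C_1+1)$. With (9), we find

$$\mathbb E\log\frac{A_zb_z^\nu}{Ab^\nu}\le-\frac bA\le-\frac1R.$$

Some $z$ gives the required reduction. Thus no chart has cost at most $R$.

*4) The First Chart:* Multiply the two signals in (1) by $2/\gamma$, and let $P$ be their profile. There is $y\in[2,\infty)^2$ with $P_a\le y_a-2$ on the face $\omega_a=0$ and $P_a\ge y_a+2$ on the opposite face. So $P$ has degree one at $y$.

Let $X=\{|P-y|\le1\}$, which misses the boundary of the square. Take $s_0$ to be the first rescaled signal. Let $u=g(P-y)$, where $g$ is a fixed Lipschitz map of the unit disc onto $S^2$ that sends the boundary to a point $p$ and the interior homeomorphically onto its complement. Then (i) and (iii) hold.

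Take $R=(C\gamma^{-2})^{1+\nu}$ with $C$ large. If $m\ge R^{11}$, Lemmas 2.2 and 2.3, with $n=\lceil R^3\rceil$, supply a triple satisfying (ii) for which $A\le C\gamma^{-2}$. This chart has cost at most $R$, which is impossible. Hence $m<R^{11}$. Since $\gamma\le\frac12$, this has the form $m\le\gamma^{-C}$. □

### D. Proof of the Existence Theorem

*Proof of Theorem 4.3:* Put $k(x)=(1+|x|^2)^{-1}=\int_0^\infty e^{-t}e^{-t|x|^2}dt$. As a mixture of Gaussians, $k(x-y)$ is strictly positive definite. Write it as $\langle\xi(x),\xi(y)\rangle$, and take

$$\varphi_x=2^{-1/2}\Big(1,\ \big(\sqrt{\varepsilon(1-\varepsilon)^j}\,\xi(2^jx)\big)_{j\ge0}\Big).$$

These unit vectors have the inner products (6), which are continuous and strictly decreasing in $|x-y|$. So $x\mapsto\varphi_x$ is a homeomorphism onto the dictionary.

*1) Kernel Estimates:* Let $\zeta(t)=2t+t^2$. We have $k(x)\zeta(|x|)\le2$ and

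$$\begin{aligned}
k(x)k(y)&\le2k(x+y),\\
|k(x+h)-k(x)|&\le\zeta(|h|)\,k(x),\\
|k(x+h+h')-k(x+h)-k(x+h')+k(x)|&\le2\zeta(|h|)\zeta(|h'|)\,k(x).
\end{aligned} \tag{11}$$

The first line is elementary. The second follows because $k(x+h)/k(x)$ lies between $(1+|h|)^{-2}$ and $(1+|h|)^2$. For the third, if $|h|,|h'|\le1$, integrate the Hessian bound $\|\nabla^2k\|\le2k$ and use $\int_0^t(1+\sigma)^2d\sigma\le\zeta(t)$ for $t\le1$. If, say, $|h|\ge1$, apply the second line to the increment $h'$ at both $x$ and $x+h$, and use $\zeta(|h|)+2\le2\zeta(|h|)$.

*2) Adding One Scale:* Fix distinct points $x_1,\dots,x_n$ with $n\le m+1$. Let $G$ be a positive-definite $n\times n$ matrix with nonnegative entries and unit diagonal. Put $Q=G^{-1}$, $c_{il}=-Q_{il}$ for $i\ne l$, and $\kappa=Q\mathbf 1$, where $\mathbf 1$ is the vector of ones. Call $G$ *tame at level $j$* if all $c_{il}\ge0$ and

$$\sum_{l\ne i}c_{il}\,\zeta(2^j|x_i-x_l|)\le\kappa_i/10\qquad\text{for every }i. \tag{12}$$

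Tameness forces $\kappa_i>0$, since otherwise a row of $Q$ would vanish. Also, $G\kappa=\mathbf 1$ gives $\kappa_i\le1$.

Let $K=K^{(j)}$ have entries $k(2^j(x_i-x_l))$. We claim that if $G$ is tame at level $j$, then $(1-\varepsilon)G+\varepsilon K$ is tame at level $j-1$.

For any vector $v$, we have $(Qv)_i=\kappa_iv_i+\sum_{l\ne i}c_{il}(v_i-v_l)$. Put $Z_{il}=\kappa_i\kappa_lK_{il}$. Then (11) and (12) give

$$|(QK)_{il}|\le1.1\,\kappa_iK_{il},\qquad |(QKQ)_{il}-Z_{il}|\le0.22\,Z_{il}.$$

Set $\tau=\varepsilon/(1-\varepsilon)$, so that $\tau n\le0.01$. By the first line of (11), an entrywise bound $|Y|\le Z$ implies $|\tau QKY|\le0.022Z$. The Neumann series

$$Q':=(G+\tau K)^{-1}=Q-\tau\sum_{q\ge0}(-\tau QK)^q\,QKQ$$

therefore yields

$$c_{il}\le c_{il}'\le c_{il}+1.25\,\tau Z_{il}.$$

Similarly, $|v|\le\kappa$ entrywise implies $|\tau QKv|\le0.011\kappa$. Hence

$$\kappa'=\sum_{q\ge0}(-\tau QK)^q\kappa\ge0.98\,\kappa.$$

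Using $k(x)\zeta(|x|)\le2$, we conclude that

$$\sum_{l\ne i}c_{il}'\,\zeta(2^j|x_i-x_l|)\le(0.1+2.5\tau n)\kappa_i\le\kappa_i'/5.$$

Now $\zeta(t/2)\le\zeta(t)/2$, and multiplying the matrix by $1-\varepsilon$ preserves these inequalities. This proves the claim.

*3) Adding All Scales:* The identity matrix is tame at every level. Applying the claim for $j=J-1,\dots,0$ shows that

$$(1-\varepsilon)^JI+\varepsilon\sum_{j<J}(1-\varepsilon)^jK^{(j)}$$

is tame at level $-1$. Its limit $G$ as $J\to\infty$ is positive definite, so it is tame as well. The Gram matrix of our atoms is $\frac12(G+\mathbf 1\mathbf 1^*)$, with inverse

$$2\Big(Q-\frac{\kappa\kappa^*}{1+\sum_i\kappa_i}\Big).$$

This matrix has negative off-diagonal entries and positive row sums. Lemma 2.1 gives ERC($m$).

*4) The Margin:* On $[-\frac12,\frac12]^D$, use the signals $(1,\xi(e_a)-\xi(-e_a),0,\dots)$, where $e_a$ is a coordinate vector. They have norm at most $\sqrt3$ and positive correlations

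$$2^{-1/2}\big(1+\sqrt\varepsilon\,[k(x-e_a)-k(x+e_a)]\big).$$

The bracket is odd in $x_a$. On the face $x_a=\frac12$, it exceeds a positive number depending only on $D$. The margin is therefore at least $c_D/\sqrt m$. □

*Remark 4.4:* For two parameters, we have not determined the optimal exponent. Theorem 4.3 shows that it is at least two, and the value obtained from the proof of Theorem 4.2 is large. All the results here concern recovery without a wrong selection. They do not decide whether the $m^D$ steps allowed in [2] can be reduced to $O(m)$ on a fixed multiparameter dictionary.
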